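# The Sample Complexity of a 'Similarity Learning' IBL Algorithm Is a Kissing Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** *VS-CBR* is an instance-based learner for monomials that stores cases and also learns to ignore irrelevant bits. Griffiths and Bridge bounded its sample complexity from above through its hypothesis space. This paper determines the sample complexity up to an absolute constant factor. For every non-constant monomial on $N$ bits it is $\Theta((\kappa_N+\ln(1/\delta))/\epsilon)$, where $\kappa_N$ is a kissing number of the Hamming cube that lies between $1.066^N$ and $1.139^N$ for large $N$. A target with one relevant bit is therefore as hard, within a constant factor, as a target with $N$. If the $k$ relevant bits are known in advance, the same formula holds with $\kappa_k$, which answers a question left open by Griffiths and Bridge. We also show that bounds from the size or VC dimension of the hypothesis space are exponentially too large. Finally, unequal initial weights can make the learner optimal, and we determine how unequal they must be for polynomial sample complexity.

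## 1 Introduction

An instance-based learning (IBL) algorithm classifies a description by comparing it with stored cases. Irrelevant attributes distort these comparisons [14], so it is natural to let the algorithm learn which attributes to ignore. The algorithm *VS-CBR* of Wess and Globig [18] does this for monomial target concepts. This paper determines how many examples it needs in the PAC framework.

The closest earlier work is that of Griffiths and Bridge [11], with proofs in [10]. They characterise the hypothesis space of *VS-CBR* and show that it grows with the number $k$ of relevant bits. From this they obtain an upper bound on sample complexity that increases with $k$, and they conclude that the learner is fast when most bits are irrelevant. For a variant *CB2*, which is told the relevant bits, they adapt an argument from [1] to obtain the bound $(2^k/\epsilon)\ln(2^k/\delta)$. They leave open both the order of the sample complexity of *CB2* and the size of its hypothesis space. We know of no later improvement of these bounds. Our main result, Theorem 10, replaces them by matching upper and lower bounds:

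$$m_{VS\text{-}CBR}=\Theta\!\left(\frac{\kappa_N+\ln(1/\delta)}{\epsilon}\right),\qquad m_{CB2}=\Theta\!\left(\frac{\kappa_k+\ln(1/\delta)}{\epsilon}\right).$$

Related work on nearest neighbour rules addresses different questions. Hajnal, Liu and Turán [12] and Anthony [3] study how many prototypes are needed to *represent* a Boolean function. In particular, [3] treats representations with a single prototype in one class as covering problems. Packing arguments around a point are classical in nearest neighbour theory [7], and Black and So [4] show that a kissing number governs the number of adaptive *queries* needed to learn a nearest neighbour map. Our probabilistic tool is the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy [6], which Hanneke and Kontorovich [13] applied to a nearest neighbour rule built on a net of fixed radius. Here the metric depends on the sample, and we compress a region containing the learner's errors rather than the hypothesis itself.

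## 2 Definitions

The *example space* is $D_N=\{0,1\}^N$. We identify a description with the set of its non-zero positions in $[N]=\{1,\dots,N\}$, and write $\triangle$ for symmetric difference. We write $\log$ for $\log_2$ and $H_2$ for the binary entropy function. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

For $1\le k\le N$, let $M_{N,k}$ be the set of conjunctions of $k$ literals on distinct bits, and let $M_N=\bigcup_{k\geq1}M_{N,k}$. The bits occurring in the target $t$ are *relevant*, and form a set $K$. All our algorithms commute with complementing a bit, so we assume throughout that

$$t(x)=1\iff x\cap K=\emptyset .$$

For a non-zero vector $w$ of non-negative weights, put $\|x\|_w=\sum_{i\in x}w_i$ and $\sigma_w(x,y)=1-\|x\triangle y\|_w/\|[N]\|_w$. A *case base* $CB$ is a set of labelled descriptions. The concept $h_{\langle CB,\sigma_w\rangle}$ has value 1 at $x$ exactly when some positive case is strictly more similar to $x$ than every negative case is. The *hypothesis space* $H_t^L$ of a learner $L$ consists of its outputs on all samples labelled by $t$. Its *VC dimension* is the largest size of a set of descriptions on which it realises every labelling.

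**Definition 1. Sample Complexity.** $m_L(t,\delta,\epsilon)$ is the least $m$ with the following property. For every distribution $\mu$ on $D_N$, the output $h$ of $L$ on $m$ independent examples satisfies $\mu\{x:h(x)\ne t(x)\}<\epsilon$ with probability greater than $1-\delta$. For a concept space $C$, put $m_L(C,\delta,\epsilon)=\max_{t\in C}m_L(t,\delta,\epsilon)$.

Now fix a vector $v$ of positive weights and abbreviate $\|\cdot\|_v$ to $\|\cdot\|$. We say that $y$ *covers* $x$ if $x$ is at least as close to $y$ as to the origin:

$$\|x\triangle y\|\le\|x\|,\qquad\text{equivalently}\qquad 2\|x\cap y\|\ge\|y\|. \tag{1}$$

**Definition 2. Kissing Number.** A *kissing family* is a family of non-empty subsets of $[N]$, none of which covers another. In other words, distinct members satisfy $\|x\triangle y\|>\max(\|x\|,\|y\|)$. Let $\kappa_v(K)$ be the largest size of a kissing family whose members all meet $K$. For the all-ones weight vector $\mathbf 1$, put $\kappa_N=\kappa_{\mathbf 1}([N])$.

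## 3 Instance-Based Learning Algorithm *VS-CBR*

```
set CB = the negative examples, and the first positive example if there is one
set S  = the bits on which no two positive examples disagree
set w_i = v_i for i in S, and w_i = 0 for all other i
RETURN the concept represented by ⟨CB, σ_w⟩
```

**Fig. 1. The learner $VS\text{-}CBR_v$ with positive initial weights $v$.**

The algorithm *VS-CBR* of [18] and [11] is the case $v=\mathbf 1$ of Figure 1. Other initial weights are used in Section 6.

The algorithm *CB2* [11] stores every example, and gives weight 1 to the bits of $K$ and weight 0 to the others. It sees only the projections of descriptions onto $K$, and all positive examples have the same projection. Hence *CB2* on a target in $M_{N,k}$ behaves exactly like *VS-CBR* on $D_k$ with a target in $M_{k,k}$. Each of our results on *CB2* is obtained in this way.

The changing similarity measure is conveniently described by a projection.

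**Lemma 3.** *Suppose the sample contains a positive example $a$, and put $\pi(x)=(x\triangle a)\cap S$. Then $\pi$ does not depend on the choice of $a$, and $\pi(x)\cap K=x\cap K$. The output of $VS\text{-}CBR_v$ is 0 at $x$ if and only if $\pi(y)$ covers $\pi(x)$ for some negative example $y$ in the sample.*

*Proof.* The positive examples agree on $S$ and avoid $K$, so $K\subseteq S$. This gives the first two claims. Under the learnt weights, the distance from $x$ to the stored positive case is $\|\pi(x)\|$, and the distance from $x$ to $y$ is $\|\pi(x)\triangle\pi(y)\|$. ∎

If the sample has no positive example, the output is identically 0.

## 4 Direct Analysis of *VS-CBR*

The standard bounds for a consistent learner are linear in $\log|H_t^L|$ or in the VC dimension of $H_t^L$ [5]. We first find out what these bounds can give. Let $\varphi=(1+\sqrt5)/2$.

The measure argument below is that of Tuza's set-pair inequality [17]. The counting arguments follow the approach used for maximal intersecting families in [16].

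**Theorem 4.** *For every $t\in M_{N,k}$, the VC dimension of $H_t^{VS\text{-}CBR}$ is $\Theta(\varphi^N)$, and*

$$\Omega(\varphi^N\log N)\le\log|H_t^{VS\text{-}CBR}|\le O(N\varphi^N).$$

*The same statements hold for $H_t^{CB2}$ with $k$ in place of $N$.*

*Proof.* For a positive description $a$ and a family $Y$ of sets meeting $K$, let $h_{a,Y}(x)=1$ exactly when no member of $Y$ covers $x\triangle a$. Each $h_{a,Y}$ is the output on a sample whose only positive example is $a$. Conversely, every non-zero output has this form, by Lemma 3, (1) and the identity $\pi(x)\cap\pi(y)=(x\triangle a)\cap\pi(y)$. This is the characterisation of [11, Proposition 4].

*Upper bounds.* Suppose that $x_1,\dots,x_n$ and non-empty $y_1,\dots,y_n$ are such that $y_i$ covers $x_l$ exactly when $i=l$. We claim that $n\le d:=\lfloor\varphi^{N+1}\rfloor$.

Put $j_i=\lceil|y_i|/2\rceil$ and replace $x_i$ by a $j_i$-element subset of $x_i\cap y_i$. By (1), this preserves the assumption. The intervals $Q_i=\{z:x_i\subseteq z\subseteq y_i\}$ are disjoint. Indeed, if $Q_i$ meets $Q_l$ and $j_i\ge j_l$, then $x_i\subseteq y_l$, so $y_l$ covers $x_i$ and $i=l$.

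Choose $z$ by including each bit independently with probability $\varphi^{-2}=1-\varphi^{-1}$. Then

$$\Pr(z\in Q_i)=\varphi^{-2j_i-(N-|y_i|)}\ge\varphi^{-N-1},$$

which proves the claim.

If $Y$ is a minimal family representing $h_{a,Y}$, each of its members covers a set that no other member covers. Thus $|Y|\le d$, and there are at most $1+2^{N-1}2^{Nd}\le2^{N(d+1)}$ hypotheses.

For fixed $a$, the concepts $h_{a,Y}$ have VC dimension at most $d$: apply the claim to the labellings of a shattered set that have a single zero. By Sauer's lemma they realise at most $\sum_{i\le d}\binom ni\le2^d(3/2)^n$ labellings of $n$ points. If the whole hypothesis space shatters $n$ points, it follows that $2^n\le2^{N+d}(3/2)^n$. Hence $n=O(\varphi^N)$.

*Lower bounds.* The space always has at least two members, so we may assume that $N$ is large. Renumber the bits so that $N\in K$, and let

$$X=\{x\subseteq[N-3]:\ \min x=|x|\ge3\}.$$

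These are maximal Schreier sets, which are well known to be counted by Fibonacci numbers:

$$|X|=\sum_{j\ge3}\binom{N-3-j}{j-1}=F_{N-3}-O(N)=\Theta(\varphi^N).$$

For $x\in X$ of size $j$ and $u\in[j-1]$, define

$$y(x,u)=x\cup([j-1]\setminus\{u\})\cup\{N-2,N-1,N\}.$$

This set meets $K$ and has $2j+1$ elements. It covers precisely the sets that share at least $j+1$ elements with it. Let $x'\in X$ have size $j'$, and let $u'\in[j'-1]$. Then

$$y(x,u)\text{ covers }x'\cup\{u'\}\iff x=x'\text{ and }u\ne u'. \tag{2}$$

To see this, note that if $j'<j$, then $x'\cup\{u'\}$ is too small. If $j'\ge j$ and $x'\ne x$, then $x'\cap y(x,u)=x'\cap x$. This is a proper subset of $x$, because either $j\notin x'$ or the two sets have equal size. Adding $u'$ gives at most $j$ common elements. The case $x'=x$ is immediate.

By (2), subfamilies of $\{y(x,2):x\in X\}$ shatter the points $x\cup\{1\}$, which gives the bound on VC dimension. Also by (2), choosing one $y(x,u)$ for each $x\in X$ gives $\prod_{x\in X}(|x|-1)$ different concepts $h_{\emptyset,Y}$. At most $2^{H_2(0.1)N}=o(\varphi^N)$ members of $X$ have size at most $N/10$. The logarithm of the product is therefore $\Omega(\varphi^N\log N)$. ∎

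A direct analysis of this kind thus gives growth like $1.618^N$, whatever the value of $k$. The next section shows that the true sample complexity is exponentially smaller.

## 5 Constituent Analysis of *VS-CBR*

Following [11], we separate the learning of the similarity measure from the populating of the case base. For each constituent we select a few examples that account for its progress. The selection is made only in the analysis, and the learner is unchanged. In Sections 5.1–5.3 the positive weight vector $v$ is arbitrary.

Let $A$ be the set of descriptions in a sample, and let $P$ be the set of its positive members.

### 5.1 Learning the Similarity Measure for *VS-CBR*

Let $\operatorname{span}(P)$ be the smallest subcube containing $P$, with $\operatorname{span}(\emptyset)=\emptyset$. If $P\ne\emptyset$, this subcube is $\{x:\pi(x)=\emptyset\}$, and it determines both $S$ and $\pi$.

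Scan $P$ in lexicographic order, and keep a description if it lies outside the span of those already kept. Call the kept set $T^+(A)$.

**Lemma 5.** *$T^+(A)$ has at most $N-k+1$ members and has the same span as $P$. If $T^+(A)\subseteq A'\subseteq A$, then $T^+(A')=T^+(A)$.*

*Proof.* Every kept description after the first raises the dimension of the span, which cannot exceed $N-k$. Every rejected description already lies in the span of the kept ones. Deleting rejected descriptions changes no decision of the scan. ∎

### 5.2 Populating the Case Base for *VS-CBR*

If $P=\emptyset$, put $T^-(A)=\emptyset$. Otherwise scan the negative members $x$ of $A$ in increasing order of $\|\pi(x)\|$, breaking ties lexicographically in $x$. Keep $x$ unless $\pi(y)$ covers $\pi(x)$ for some $y$ already kept. Call the kept set $T^-(A)$, and put $T(A)=T^+(A)\cup T^-(A)$.

Define the *risk region* $R(A)\subseteq D_N$ to consist of:

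- the positive descriptions outside $\operatorname{span}(T^+(A))$;
- if $P\neq\emptyset$, the negative descriptions $x$ such that no $\pi(y)$ with $y\in T^-(A)$ covers $\pi(x)$.

**Lemma 6.**

1. *$|T^-(A)|\le\kappa_v(K)$.*
2. *$R(A)$ is disjoint from $A$ and contains every description that the learner misclassifies.*
3. *If $T(A)\subseteq A'\subseteq A$, then $R(A')=R(A)$.*

*Proof.* If $P=\emptyset$, then $R(A)$ is the set of all positive descriptions and the claims are clear. Assume $P\ne\emptyset$.

(1) If $x$ is kept after $y$, then $\|\pi(x)\triangle\pi(y)\|>\|\pi(x)\|\ge\|\pi(y)\|$. The projections of the kept descriptions are therefore distinct and form a kissing family. By Lemma 3 they all meet $K$.

(2) Disjointness follows from the two scans, since every set covers itself. A positive $x\notin R(A)$ has $\pi(x)=\emptyset$. No non-empty set covers $\emptyset$, so $x$ is classified correctly by Lemma 3. For a negative $x\notin R(A)$, the projection of some stored negative case covers $\pi(x)$, so $x$ is also classified correctly.

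(3) By Lemma 5, $A$ and $A'$ give the same $T^+$ and the same $\pi$. Their negative members are thus scanned in the same order, and only rejected descriptions have been deleted. Hence $T^-(A')=T^-(A)$, and the risk regions agree. ∎

### 5.3 Combining the Constituents

The sizes of the two selections bound the sample complexity from above. Conversely, every kissing family gives a hard distribution.

**Theorem 7.** *Let $t\in M_{N,k}$ have relevant set $K$, and let $0<\epsilon\le1/3$ and $0<\delta\le1/2$. For every positive weight vector $v$,*

$$\frac{\kappa_v(K)+\ln(1/\delta)}{10\epsilon}<m_{VS\text{-}CBR_v}(t,\delta,\epsilon)\le\frac{5(\kappa_v(K)+N-k+1)+2\ln(1/\delta)}{\epsilon}.$$

*Proof. Upper bound.* We apply the block argument of [6] to the risk region. Put

$$d=\kappa_v(K)+N-k+1,\qquad b=\left\lceil\frac{d\ln4+\ln(1/\delta)}{\epsilon d}\right\rceil .$$

Take a sample of any size $m\ge2db$, and fix $2d$ disjoint blocks of $b$ positions in it. For a set $J$ of $d$ blocks, let $A_J$ be the set of descriptions at the positions outside those blocks.

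Suppose the error is at least $\epsilon$. Since $|T(A)|\le d$, some $J$ satisfies $T(A)\subseteq A_J$. By Lemma 6, $\mu(R(A_J))\ge\epsilon$, and yet the $db$ examples in the blocks of $J$ all avoid $R(A_J)$. For fixed $J$, these examples are independent of $A_J$. The probability of failure is therefore at most

$$\binom{2d}{d}(1-\epsilon)^{db}<4^de^{-\epsilon db}\le\delta .$$

Finally, $2db\le(2d\ln4+2\ln(1/\delta))/\epsilon+2d\le(5d+2\ln(1/\delta))/\epsilon$.

*Lower bound.* Let $\mathcal F$ be a kissing family of size $\kappa=\kappa_v(K)$ whose members meet $K$. Give probability $1-2\epsilon$ to the positive description $\emptyset$, and probability $2\epsilon/\kappa$ to each member of $\mathcal F$.

If $\emptyset$ is not drawn, the error is $1-2\epsilon\ge\epsilon$. If it is drawn, then $\pi$ is the identity, and every undrawn member of $\mathcal F$ is misclassified. An error below $\epsilon$ thus requires more than $\kappa/2$ negative draws. By Markov's inequality this has probability at most $4\epsilon m/\kappa$. So every $m\le\kappa/(8\epsilon)$ fails.

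Next give probability $1-\epsilon$ to $\emptyset$ and probability $\epsilon$ to one negative description. With probability $(1-\epsilon)^m\ge e^{-2\epsilon m}$ the latter is not drawn, and then the error is at least $\epsilon$. So every $m\le\ln(1/\delta)/(2\epsilon)$ fails.

A successful $m$ therefore satisfies $8\epsilon m+2\epsilon m>\kappa+\ln(1/\delta)$. ∎

### 5.4 The Sample Complexity of *VS-CBR* and *CB2*

We return to unit weights. To estimate $\kappa_N$ we use Gilbert's greedy construction [9] and the following bound of McEliece, Rodemich, Rumsey and Welch [15].

Consider binary codes of length $n\to\infty$, constant weight $(\omega+o(1))n$ and minimum distance at least $(\eta+o(1))n$, where $0<\omega\le1/2$ and $0<\eta\le2\omega(1-\omega)$. Their size is at most $2^{(\rho+o(1))n}$, where

$$\rho=H_2\!\left(\frac{1-\sqrt{1-u^2}}2\right),\qquad u=\sqrt{\eta^2-2\eta+4\omega(1-\omega)}-\eta. \tag{3}$$

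**Proposition 8.** *$\kappa_N\ge\max\{N,\ (16/15)^N/(N+1)^2\}$, and $\kappa_N\le1.139^N$ for all large $N$.*

*Proof.* The singletons give $\kappa_N\ge N$.

Let $x,y$ be independent random sets that contain each bit independently with probability $1/8$. Put $Z=|x\triangle y|-2|x\cap y|$. Then

$$\Pr(Z\le0)\le\mathbb E\,2^{-Z}=\left(\frac{49}{64}+\frac{14}{64}\cdot\frac12+\frac1{64}\cdot4\right)^N=\left(\frac{15}{16}\right)^N.$$

Choose $s$ with $\Pr(|x|=s)\ge1/(N+1)$. When $|x|=|y|=s$, either set covers the other exactly when $Z\le0$. By conditioning and symmetry, each $s$-set covers a proportion at most $q=(N+1)^2(15/16)^N$ of all $s$-sets, itself included. If $s\geq1$, greedy selection gives a kissing family of size at least $1/q$. If $s=0$, then $q\ge1$ and there is nothing to prove.

For the upper bound, a largest kissing family has at least $\kappa_N/N$ members of one size $s$. These form a constant weight code with minimum distance greater than $s$. Pass to a subsequence on which $N^{-1}\log\kappa_N$ tends to its upper limit and $s/N\to\omega$.

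If $\omega=0$, there are only $2^{o(N)}$ sets of size $s$. If $\omega>1/2$, the corresponding $\pm1$ vectors have pairwise negative inner products, so there are at most $N+1$ of them. Otherwise apply (3) with $\eta=\omega$. Here $u=\sqrt{2\omega-3\omega^2}-\omega\le1/3$, because

$$(\omega+\tfrac13)^2-(2\omega-3\omega^2)=(2\omega-\tfrac13)^2\ge0 .$$

Hence $\limsup N^{-1}\log\kappa_N\le H_2(\frac12-\frac{\sqrt2}3)<0.1874<\log1.139$. ∎

Any strengthening of (3), such as those discussed in [2], can be substituted into this argument. The dependence on $K$ can be settled without knowing the exact growth rate.

**Proposition 9.** *For every non-empty $K\subseteq[N]$, we have $\kappa_N/400\le\kappa_{\mathbf 1}(K)\le\kappa_N$.*

*Proof.* The upper bound is immediate. For the lower bound, let $\mathcal F$ be a kissing family of size $\kappa_N$. It suffices to find a bit that belongs to at least $\kappa_N/400$ members, since a permutation moves that bit into $K$.

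Suppose there is no such bit. The members are non-empty, so $\kappa_N>400$. Subadditivity of entropy, applied to a uniformly random member of $\mathcal F$, gives

$$\log\kappa_N\le N\,H_2(1/400)<0.026N .$$

Together these inequalities force $N\ge333$. For such $N$, Proposition 8 gives $\log\kappa_N\ge0.093N-2\log(N+1)>0.026N$, a contradiction. ∎

We can now state the main result.

**Theorem 10.** *For all $1\le k\le N$, all $t\in M_{N,k}$, all $0<\epsilon\le1/3$ and all $0<\delta\le1/2$,*

$$\frac1{4000}\cdot\frac{\kappa_N+\ln(1/\delta)}{\epsilon}<m_{VS\text{-}CBR}(t,\delta,\epsilon)\le10\cdot\frac{\kappa_N+\ln(1/\delta)}{\epsilon},$$

$$\frac1{10}\cdot\frac{\kappa_k+\ln(1/\delta)}{\epsilon}<m_{CB2}(t,\delta,\epsilon)\le10\cdot\frac{\kappa_k+\ln(1/\delta)}{\epsilon}.$$

*Proof.* For *VS-CBR*, combine Theorem 7, Proposition 9 and the inequality $N-k+1\le N\le\kappa_N$. For *CB2*, apply Theorem 7 on $D_k$ with $K=[k]$. ∎

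For *CB2*, the bound $(2^k/\epsilon)\ln(2^k/\delta)$ of [11] falls to $O((1.139^k+\ln(1/\delta))/\epsilon)$, and exponential growth in $k$ is unavoidable. For *VS-CBR*, the number of relevant bits affects the sample complexity by at most a constant factor. The inclusions between hypothesis spaces proved in [11] remain valid, but in the distribution-free sense they do not make short monomials easy to learn.

The hard distribution in Theorem 7 has only one positive description, so no weight is ever changed. One might hope that the learner does better when the bits are independent. The next result shows that it can then be wrong almost everywhere.

**Proposition 11.** *Let $t\in M_{N,1}$ and $40\le m\le e^{(N-1)/54}/400$. There is a distribution with independent bits under which VS-CBR, given $m$ examples, has error greater than $0.9$ with probability greater than $1/5$.*

*Proof.* Take $K=\{1\}$. Let bit 1 equal 1 with probability $1-2/m$, and let every other bit equal 1 with probability $1/8$. The sample has exactly two positive examples with probability

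$$2(1-1/m)(1-2/m)^{m-2}\ge1.95\,e^{-2}>0.26 .$$

Condition on this event and on the positions of these two examples, $a$ and $a'$.

Let $y$ be a negative example of the sample, and let $x$ be a fresh example conditioned to be negative. Put $Z=|\pi(x)\triangle\pi(y)|-|\pi(x)|$. Then $Z=-1+\sum_{i\ge2}\xi_i$ for independent variables $\xi_i$, where:

- $\xi_i=1$ if $a_i=a'_i=x_i\ne y_i$, which has probability $350/4096$;
- $\xi_i=-1$ if $a_i=a'_i\ne x_i=y_i$, which has probability $98/4096$;
- $\xi_i=0$ otherwise.

Consequently

$$\Pr(Z\le0)\le\mathbb E\,2^{-Z}=2(1-77/4096)^{N-1}\le2e^{-(N-1)/54}.$$

By Lemma 3 and a union bound over $y$, the expected proportion of the negative mass that is classified correctly is at most $1/200$. By Markov's inequality, this proportion is below $1/20$ with conditional probability at least $0.9$. The error is then at least $(1-2/m)\cdot0.95>0.9$. Finally, $0.26\cdot0.9>1/5$. ∎

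## 6 Changing the Initial Weights of *VS-CBR*

By Theorem 7, the exponential cost comes from the kissing number, which depends on the initial weights. The familiar device of weighting bits by powers of two removes this cost without any knowledge of the target. We keep the ranges $0<\epsilon\le1/3$ and $0<\delta\le1/2$.

**Corollary 12.** *If $v_i=2^{i-1}$, then $m_{VS\text{-}CBR_v}(M_N,\delta,\epsilon)\le(10N+2\ln(1/\delta))/\epsilon$.*

*Proof.* Two sets with the same largest element $i$ are at distance less than $2^{i-1}$, so each covers the other. Hence $\kappa_v(K)\le N$, and Theorem 7 applies. ∎

This order is optimal among all learners for $M_N$. Any learner for a class of VC dimension $d\ge2$ needs $\Omega((d+\ln(1/\delta))/\epsilon)$ examples when $\epsilon\le1/8$ and $\delta\le1/100$ [8], and $M_N$ shatters any $N-1$ singletons.

The weights in Corollary 12 span an exponential range. Our last result describes what can be achieved with any given range.

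**Theorem 13.** *There are absolute constants $c,C>0$ such that, for all $1\le k\le N$ and $W\ge1$, with $\lambda=1+\log W$,*

$$c\,\frac{N2^{cN/\lambda}+\ln(1/\delta)}{\epsilon}\le\min_{v\in[1,W]^N}m_{VS\text{-}CBR_v}(M_{N,k},\delta,\epsilon)\le C\,\frac{N2^{CN/\lambda}+\ln(1/\delta)}{\epsilon}.$$

*Proof.* By Theorem 7 it suffices to estimate $\min_v\max_{|K|=k}\kappa_v(K)$.

*Upper bound.* Put $b=\lceil N/\lfloor\lambda\rfloor\rceil\le2N/\lambda+1$ and $v_i=2^{\lfloor(i-1)/b\rfloor}$. Then $v\in[1,W]^N$, and each power of two is used at most $b$ times. Every non-empty set has norm in $[r,2r)$ for one of the $N$ values $r=1,2,4,\dots,2^{N-1}$.

Fix such an $r$. Call bit $i$ *light* if $v_i\le r/(2b)$, and *heavy* otherwise. Summing a geometric series shows that the light bits have total weight at most $r$. Two members of a kissing family with norms in $[r,2r)$ must therefore differ on a heavy bit.

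The number of such members is thus at most the number of sets $z$ of heavy bits with $\|z\|<2r$. Each such $z$ satisfies $1\le2^{4b-2b\|z\|/r}$, so their number is at most

$$2^{4b}\prod_{i\text{ heavy}}\left(1+2^{-2bv_i/r}\right)\le2^{4b}\prod_{j\ge0}\left(1+2^{-2^j}\right)^b=2^{5b}.$$

Here we used that the successive distinct values of $2bv_i/r$ on heavy bits exceed $1,2,4,\dots$. It follows that $\kappa_v(K)\le N2^{5b}\le32N2^{10N/\lambda}$ for every $K$.

*Lower bound.* Let $v\in[1,W]^N$. Rescale so that a lightest bit $e$ has weight 1, and choose any $K$ of size $k$ containing $e$. Divide the other bits into at most $2\lambda$ groups $G_j$, where $G_j$ contains those with weight in $[2^{j/2},2^{(j+1)/2})$.

Consider a group of size $n\ge3072$, and put $s=\lfloor n/256\rfloor\ge12$. A random $s$-subset of the group meets a fixed $s$-subset in at least $s/4$ elements with probability at most $2^s(s/n)^{s/4}\le2^{-s}$. Greedy selection therefore gives a family $\mathcal F_j$ of $s$-subsets with pairwise intersections smaller than $s/4$ and

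$$|\mathcal F_j|\ge2^s\ge\frac n{1024}\,2^{n/512}. \tag{4}$$

The sets $x\cup\{e\}$, with $x$ ranging over all these families, form a kissing family. Indeed, for distinct $x,y\in\mathcal F_j$,

$$\|x\triangle y\|\ge\tfrac32s\,2^{j/2}>(\sqrt2\,s+1)2^{j/2}\ge\max(\|x\|,\|y\|)+1 .$$

For $x,y$ from different groups, $\|x\triangle y\|=\|x\|+\|y\|>\max(\|x\|,\|y\|)+1$.

Put $n_0=(N-1)/(4\lambda)$. The groups of size at least $n_0$ together contain at least $(N-1)/2$ bits. If $n_0\ge3072$, summing (4) over them gives

$$\kappa_v(K)\ge\frac{N-1}{2048}\,2^{n_0/512},$$

as required.

If $n_0<3072$, then $N/\lambda$ is bounded, and it suffices to show that $\kappa_v(K)=\Omega(N)$. Since $\kappa_v(K)\ge1$, we may assume $N\ge6145$. If at least $(N-1)/2$ bits $i$ have $v_i>1$, the corresponding pairs $\{e,i\}$ form a kissing family of that size. Otherwise $|G_0|\ge(N-1)/2\ge3072$, and (4) gives $\kappa_v(K)\ge(N-1)/2048$. ∎

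In particular, for fixed $\epsilon$ and $\delta$, initial weights in $[1,W]$ can give polynomial sample complexity if and only if $\log W=\Omega(N/\log N)$.

## 7 Conclusions

Section 4 showed that the hypothesis space of *VS-CBR* has VC dimension $\Theta(\varphi^N)$ for every non-constant monomial target. Section 5 showed that its sample complexity is governed by the exponentially smaller number $\kappa_N$, and that of *CB2* by $\kappa_k$. Section 6 showed how the cost falls to the optimal order as the initial weights are spread out. Two conclusions follow.

1. The constituents of the learner interact. The similarity measure accounts for at most $N-k+1$ selected examples, and a case base under the ideal measure for at most $\kappa_k$. Their combination can nevertheless require $\Omega(\kappa_N)$, because the case base must work under whichever measure the positive examples have produced.
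2. In the worst case, the choice of initial weights matters more than knowledge of the relevant bits. A learner given those bits with equal weights needs exponentially many examples in $k$, whereas fixed geometric initial weights give a bound linear in $N$.

The exact exponential growth rate of $\kappa_N$ is not determined here. It is a question about constant weight codes whose minimum distance exceeds their weight. Theorem 4 also leaves a factor $N/\log N$ between the two bounds on the logarithm of the number of hypotheses.
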